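# Joint Recovery of Community Structure and Community Features at Every Level of Community Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of K hidden communities has an m-dimensional feature vector, and one observes a graph on n nodes together with a sparse, noisy sample of the node features. Yoon, Lee and Suh stated a threshold for recovering all labels and all features under the symmetric stochastic block model (SBM) with binary features. We keep the features exact but allow any prescribed number of wrong labels. For an arbitrary graph law and any finite alphabet, under a regularity condition, we find a sharp sampling threshold. Below it the features cannot be recovered. Above it the joint problem is solvable whenever it is solvable with known features. The threshold is a Chernoff–Hellinger divergence evaluated at the posterior of the labels. When no wrong label is allowed, we give an explicit threshold for the general SBM, which corrects the earlier one for unequal community sizes. For two communities and bounded degree, we compute the sharp constants on both sides of the Kesten–Stigum line. If n ≫ m log m, the number of samples needed has order m log m above this line and √(nm log m) below it.**

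***Index Terms*—Community recovery, Stochastic block model, Matrix completion, Chernoff–Hellinger divergence, Kesten–Stigum threshold**

## I. Introduction

A community in a network is described by its members and by the features they share. These two objects can need very different amounts of data. A label must be inferred from the observations around one node, whereas a feature is informed by a whole community.

Consider a recommendation system with many more users than items. Most users have few friends and few ratings, so many of them cannot be classified. The preference vectors of the communities may still be exactly recoverable. We determine when this is so.

The model is as follows. A map $C:[n]\to[K]$ assigns nodes to communities. Community $k$ has a feature vector $u_k\in\mathcal A^m$ over a finite alphabet $\mathcal A$. We observe a graph $G$ and a matrix $N$. Given $(C,G)$, the entries of $N$ are independent, and

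$$N(i,j)=\begin{cases}y\in\mathcal Y&\text{w.p. } p\,W(y\,|\,u_{C(i)}(j)),\\ *&\text{w.p. }1-p.\end{cases}\tag{1}$$

Here $W$ is a fixed channel with a finite output alphabet, positive entries and distinct rows. In the *binary model*, $W$ flips a sign with probability $\theta\in(0,1/2)$.

Yoon, Lee and Suh [1] study the binary model with edge probability $\alpha$ within communities and $\beta$ across them. Let $c_k$ be the community sizes and $d_{kl}$ the Hamming distances between feature vectors. Put $I_s=(\sqrt\alpha-\sqrt\beta)^2$ and $I_r=p(\sqrt{1-\theta}-\sqrt\theta)^2$. Their Theorem 1 places the limit of exact joint recovery at

$$\min\left\{\min_{k\ne l}\frac{\frac{c_k+c_l}2I_s+d_{kl}I_r}{\log n},\ \min_k\frac{c_kI_r}{\log m}\right\}=1.\tag{2}$$

We improve this theorem in three ways.

1. **Any community accuracy and any graph law (Theorem 1).** We allow $s$ wrong labels, for any $0\le s\le n$. We identify the sharp condition that replaces the second term of (2). It remains valid when the labels cannot even be weakly recovered.
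2. **Exact recovery in the general SBM (Theorem 2).** For $s=0$ we treat asymmetric graphs and general finite alphabets, the two extensions proposed in [1], with no relation between $n$ and $m$. For unequal sizes the solvable region can be strictly larger than (2) asserts.
3. **An explicit phase diagram at bounded degree (Theorem 4).** For two balanced communities we evaluate the new threshold, with its constant, except on one critical line.

These results are information-theoretic, and our estimators use exhaustive search.

Sec. II formulates the problem, and Sec. III gives the limits. Sec. IV analyzes the estimator behind Theorem 1. Sec. V derives the phase diagram, and Sec. VI lists open problems.

### A. Related works

The model with two equal communities is due to Ahn et al. [2]. Later work treats discrete-valued preferences [3], hierarchies [4], item graphs [5] and hypergraphs [6]. These papers require the whole matrix to be recovered, and hence every label.

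The Chernoff–Hellinger (CH) divergence was introduced by Abbe and Sandon [7]; see [8] for two unequal communities. It was extended to node attributes with known distributions in [9], [10]. The node term in Theorem 2 is their divergence, and that theorem is proved by established methods, including leave-one-out refinement [11]. Our main contributions are Theorems 1 and 4.

Without a graph, feature recovery resembles clustering the small side of a bipartite SBM. The order $\sqrt{\log m/(nm)}$ of the sampling probability is known there [12], [13]. With an uninformative graph, the constant in Theorem 4(ii) agrees with that of haplotype assembly from paired reads [14]. We know of no earlier sharp feature threshold with a graph that leaves a constant fraction of the labels uncertain.

We borrow several ideas. Decorrelating a posterior by a random amount of extra data comes from [15], [16]. Our validation step uses the median-of-means principle, as in [17]. Sec. V uses the reduction to trees of [18], [19], the uniqueness theorem of Yu and Polyanskiy [20], and the subadditivity of $\chi^2$-information [21], [22].

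### B. Notations

- $[n]=\{1,\dots,n\}$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.
- $V=\mathcal A^K$ is the set of *patterns*. Column $j$ has pattern $u(j)=(u_1(j),\dots,u_K(j))$, and $m_v$ is the number of columns with pattern $v$.
- $f_v(i,y)=pW(y|v_{C(i)})$. We write $f_v^{C'}$ when $C$ is replaced by $C'$.
- For functions on $[n]\times\mathcal Y$, we put $\langle f,r\rangle=\sum_{i,y}f(i,y)r(i,y)$ and $\|r\|_*^2=p\sum_{i,y}r(i,y)^2$.
- $\mathrm{Poi}(f)$ is a vector of independent Poisson variables with mean vector $f$.
- The CH divergence of two positive vectors is
$$\Delta(f,f')=\max_{t\in[0,1]}\sum_x\left[(1-t)f(x)+tf'(x)-f(x)^{1-t}f'(x)^t\right].\tag{3}$$

## II. Problem Formulation

**Definition 1** (valid parameter)**.** The number $K\ge2$ and the channel $W$, with $|\mathcal A|\ge 2$, are fixed. We assume $m\to\infty$, $p\to0$ and $\log n=O(m)$.

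**Definition 2** (target)**.** A target is a sequence of pairs $X=(\mu,u)$, indexed by $n$, where $\mu$ is a joint law of $(C,G)$. A deterministic $C$ is allowed. The target is *rich* if $m_v=\Omega(m)$ for every $v\in V$.

Uniformly random features are rich almost surely. Any features can be made rich by changing an arbitrarily small constant fraction of the columns.

**Definition 3** (constraint space)**.** A constraint space $\Phi$ is a set of targets that is closed under changing $u$ in $o(m)$ columns.

The open constraint spaces of [1] have this property. They are also closed under changing $o(n)$ labels.

**Definition 4** (solvability)**.** Let $s=s(n)$. A possibly randomized estimate $(\hat C,\hat u)$ *succeeds* if, after one renaming of the communities, $\hat u=u$ and $\hat C$ differs from $C$ on at most $s$ nodes. The space $\Phi$ is *$s$-solvable* if one estimator succeeds w.h.p. for every $X\in\Phi$. It is *$s$-solvable with known features* if this holds for an estimator that also receives the unordered set $\{u_1,\dots,u_K\}$.

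The problem of [1] is $s=0$. The case $s=n$ asks only for the features.

## III. Achievability and Information Limit

The threshold is defined through an auxiliary experiment in which the pattern behind every observation is known.

**Definition 5.** Given $(C,G)$, let $Z_{i,v,y}(T)$, $T\ge0$, be independent Poisson processes with rates $m_vf_v(i,y)$. Let $\mathcal F_T$ be generated by $G$ and these processes up to time $T$. Let $\xi_i(T)\in\mathbb R^K$ be the posterior of $C(i)$ given $\mathcal F_T$.

Draw $\tau$ independently and uniformly from $[1,1+1/\log m]$. Let $\mathcal F$ consist of $\tau$ and the data up to time $\tau$. Define

$$\bar f_v(i,y)=\mathbb E[f_v(i,y)\,|\,\mathcal F]=p\sum_k\xi_{i,k}(\tau)W(y|v_k),$$

$$\Lambda^F=\min_{v\ne v'}\frac{\Delta(\bar f_v,\bar f_{v'})}{\log m}.\tag{4}$$

**Definition 6.** The space $\Phi$ is *regular at $p$* if its laws $\mu$ lie in a known family $\mathcal L$ of size $e^{O(m)}$, and each of its targets is rich and satisfies

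$$p\sum_i\mathbb E\|\xi_i(2)-\xi_i(0)\|^2\le m^{o(1)}.\tag{5}$$

**Remark 1.** Condition (5) holds for every graph law if $np\le m^{o(1)}$. This includes the scale $np\asymp\log m$ of the second term of (2). Sec. V also verifies (5) in a regime where $np$ can be much larger.

The family $\mathcal L$ accommodates an arbitrary unknown partition in an SBM. After the nodes are randomly permuted, the law depends only on the community sizes, which take at most $(n+1)^K=e^{O(m)}$ values.

**Theorem 1.** *Let $\Phi$ be regular at $p$. Fix $\epsilon\in(0,1)$ and any sequence $s$.*

*(a) Suppose that $\Pr(\Lambda^F\ge1)\to1$ for every $X\in\Phi$. Then, at sampling probability $(1+\epsilon)p$, the features can be recovered exactly w.h.p. At this sampling probability, $\Phi$ is $s$-solvable if and only if it is $s$-solvable with known features.*

*(b) Otherwise, $\Phi$ is not $s$-solvable at sampling probability $(1-\epsilon)p$. More precisely, for every $X\in\Phi$ and every estimator, one can change $X$ in $o(m)$ columns so that the features are recovered with probability at most $\Pr_X(\Lambda^F>1)+o(1)$.*

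We need two lemmas. The first is the classical tilting argument.

**Lemma 1.** *Suppose the ratios $f'(x)/f(x)$ lie between two positive constants. Put $\Delta=\Delta(f,f')$, let $t$ attain (3), and let $f^*=f^{1-t}f'^{\,t}$. Then:*

1. $\sum f\log^2(f'/f)=O(\Delta)$.
2. $\sum[f^*\log(f^*/f)-f^*+f]=\Delta$, *and the same holds with $f'$ in place of $f$.*
3. *Every test between $\mathrm{Poi}(f)$ and $\mathrm{Poi}(f')$ with equal priors has error probability at least $\exp(-\Delta-O(1+\sqrt\Delta))$.*

*Proof:* At $t=1/2$ the sum in (3) equals $\frac12\sum(\sqrt f-\sqrt{f'})^2$. This gives part 1.

If $f\ne f'$, the maximizer is interior, so $\sum f^*\log(f'/f)=\sum(f'-f)$. Substitution gives part 2.

Under $\mathrm{Poi}(f^*)$, its log-likelihood ratios against the two hypotheses have mean $\Delta$ and variance $O(\Delta)$. Both are at most $\Delta+O(\sqrt\Delta)$ with probability at least $1/2$. The two hypotheses therefore have overlap at least $\frac12e^{-\Delta-O(\sqrt\Delta)}$. ∎

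The second lemma handles the dependence between labels under the posterior.

**Lemma 2.** *Let $X$ be rich and satisfy (5). If $h=O(m^{-\delta})$ for a constant $\delta>0$, then*

$$p\sum_i\mathbb E\|\xi_i(\tau+h)-\xi_i(\tau)\|^2=o(1).\tag{6}$$

*Moreover, for every $\mathcal F$-measurable $r$ and every $v$,*

$$\langle f_v-\bar f_v,r\rangle=O_P(\|r\|_*).\tag{7}$$

*Proof:* Put $\Psi(T)=p\sum_i\mathbb E\|\xi_i(T)-\xi_i(0)\|^2$. Each $\xi_i$ is a martingale. Hence $\Psi$ is nondecreasing, and the left side of (6) equals

$$\log m\int_1^{1+1/\log m}\big(\Psi(T+h)-\Psi(T)\big)\,dT\le h\,\Psi(2)\log m=o(1).$$

For (7), normalize $\|r\|_*=1$ and take $h=1/m_v$. Given $(C,\mathcal F)$, the increment of $Z_{\cdot,v,\cdot}$ on $(\tau,\tau+h]$ is $\mathrm{Poi}(f_v)$. Its inner product with $r$ estimates $\langle f_v,r\rangle$ with mean squared error at most 1. The posterior mean of $\langle f_v,r\rangle$ at time $\tau+h$ does at least as well. By Cauchy–Schwarz and (6), that posterior mean is within $o(1)$ of $\langle\bar f_v,r\rangle$ in $L^2$. ∎

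*Proof of Theorem 1:*

**Achievability.** Theorem 3 in Sec. IV recovers $\{u_1,\dots,u_K\}$ w.h.p. Pass this set to an estimator for known features and apply a union bound. The reverse implication in (a) is immediate.

**Converse.** An entry sampled with probability $q$ can be simulated from $\mathrm{Poi}(-\log(1-q))$ independent channel outputs. After halving $\epsilon$, we may therefore assume that a column with pattern $x$ is observed as $\mathrm{Poi}((1-\epsilon)f_x)$.

Put $\delta=\epsilon/4$. For each pair $\{v,v'\}$ reserve a set $J_{vv'}$ of $\lceil m^{1-\delta}\rceil$ columns. Take these sets disjoint, and call their union $J$. Redraw the patterns in $J_{vv'}$ independently and uniformly from $\{v,v'\}$. It suffices to bound the average success probability.

The columns outside $J$ can be simulated by thinning the processes $Z$ up to time 1. We may thus let the estimator see $\mathcal F$ and the columns in $J$. Call this experiment $P$.

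Let $E=\{\Lambda^F\le1\}\in\mathcal F$. On $E$, choose a pair $v,v'$ attaining (4). Let $\Delta\le\log m$ and $f^*$ be as in Lemma 1 for $\bar f_v,\bar f_{v'}$. For $x\in\{v,v'\}$ put $g_x=f^*/\bar f_x$. These functions lie between two positive constants.

Fix an integer $L$ and define a second experiment $\tilde P$. Off $E$ it equals $P$. On $E$, divide $J_{vv'}$ into $L$ nearly equal groups and select one uniformly random column in each. A selected column with pattern $x$ is drawn from $\mathrm{Poi}((1-\epsilon)f_xg_x)$. Everything else is unchanged.

**Claim 1.** *The joint laws of $(C,\mathcal F)$, the patterns and the columns under $P$ and $\tilde P$ are at total variation distance $o(1)$.*

Condition on $(C,\mathcal F)$, on the event $E$. Under $P$, the pairs (pattern, column) in a group are i.i.d. Let $\ell$ be the likelihood ratio of a selected pair against an ordinary one. A group of size $M$ has likelihood ratio $M^{-1}\sum_j\ell_j$. Split each $\ell_j$ according to whether it exceeds $m^{1-2\delta}$. A variance bound for the smaller part gives

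$$\mathbb E_P\Big|\frac1M\sum_j\ell_j-1\Big|\le\sqrt{\frac{m^{1-2\delta}}M}+2\Pr{}_{\rm sel}\big(\ell>m^{1-2\delta}\big),\tag{8}$$

where $\Pr_{\rm sel}$ is the law of a selected pair. The first term is $o(1)$.

For a selected column with pattern $x$, the variable $\log\ell$ has variance $O(\Delta)$ and mean $(1-\epsilon)\langle f_x,r\rangle$, where $r=g_x\log g_x-g_x+1$. Lemma 1 gives $\langle\bar f_x,r\rangle=\Delta$ and $\|r\|_*^2=O(\Delta)$. By (7), on $E$,

$$\log\ell\le(1-\epsilon)\log m+O_P(\sqrt{\log m}).$$

The second term of (8), integrated over $E$, therefore tends to zero. Summing over the $L$ groups proves the claim.

**Claim 2.** *Under $\tilde P$, the probability that $E$ occurs and the features are recovered is at most $2^{-L}+o(1)$.*

We generate all columns in $J$ from disjoint time intervals of $Z$ after $\tau$. An ordinary column with pattern $x$ uses $Z_{\cdot,x,\cdot}$ on an interval of length $(1-\epsilon)/m_x$.

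Fix a constant $B\ge2\max g_x$. A selected column uses an interval of length $B/m_x$. Each point $(i,y)$ in it keeps its mark $y$ with probability $(1-\epsilon)g_x(i,y)/B$, and otherwise receives a blank mark. The nonblank points have the required law. All these intervals fit in $(\tau,\tau+h]$ with $h=O(m^{-\delta})$.

Reveal $\mathcal F$, the patterns, the selected positions and the ordinary columns. Then reveal the points of the selected columns in time order, including the blank points. Rescale each of their intervals to unit length. Points arrive at each node at rate $Bp$, regardless of $C$ and $x$. If $\xi_i'$ is the current posterior, an arrival at $i$ shows the mark $y$ with probability

$$\frac{1-\epsilon}B\,g_x(i,y)\sum_k\xi'_{i,k}W(y|x_k).\tag{9}$$

Define a law $P^\circ$ for the revealed variables by replacing $\xi_i'$ in (9) with $\xi_i(\tau)$. Then (9) becomes $(1-\epsilon)f^*(i,y)/(Bp)$, which does not depend on $x$.

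All mark probabilities, including that of a blank, are bounded below. One arrival therefore contributes $O(\|\xi_i'-\xi_i(\tau)\|^2)$ to the Kullback–Leibler divergence. The revealed history contains $\mathcal F$. It is also a randomized function of $\tau$ and the data up to time $\tau+h$. The chain rule, Jensen's inequality and (6) give

$$\mathrm{KL}(\tilde P\,\|\,P^\circ)\le O(L)\,p\sum_i\mathbb E\|\xi_i(\tau+h)-\xi_i(\tau)\|^2=o(1).$$

Under $P^\circ$, on $E$, the $L$ selected patterns remain uniform given the estimator's input, the selected positions and all other patterns. The $2^L$ possible feature matrices are not renamings of one another, because every pattern occurs outside $J$. This proves the claim.

The two claims bound the success probability by $\Pr(E^c)+2^{-L}+o(1)$. Since $L$ is arbitrary, (b) follows. ∎

For $s=0$ in the SBM, the whole joint threshold is explicit and regularity is unnecessary.

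**Definition 7.** Let $C$ be deterministic, and let $G$ follow the SBM with a known symmetric matrix $Q$ of edge probabilities. Define the vector

$$\mathbf h_k=\Big((c_rQ_{kr})_{r\in[K]},\ \big(pW(y|u_k(j))\big)_{j\in[m],\,y\in\mathcal Y}\Big),$$

and put

$$\Lambda^{k,l}=\frac{\Delta(\mathbf h_k,\mathbf h_l)}{\log n},\qquad\Lambda^k=\frac{c_k\,p}{\log m}\min_{a\ne a'}\Delta\big(W(\cdot|a),W(\cdot|a')\big).$$

Let $\Lambda(X)$ be the lower limit of the minimum of all $\Lambda^k$ and all $\Lambda^{k,l}$ with $k\ne l$.

**Theorem 2.** *Let $m\to\infty$ and $p\to0$. Suppose the entries of $Q$ are positive, of a common order, and $O(\log n/n)$. Let $\Phi$ consist of targets with $c_k=\Omega(n)$ and $d_{kl}=\Omega(m)$, and let it also be closed under changing $o(n)$ labels. If $\Lambda(X)>1$ for all $X\in\Phi$, then $\Phi$ is $0$-solvable. If $\Lambda(X)<1$ for some $X\in\Phi$, it is not.*

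*Proof:* **Achievability.** We first estimate $C$ with $o(n)$ errors. If $mp\ge\sqrt{\log n}$, maximize the likelihood of $N$ over all $(C',u')$. Otherwise, maximize the likelihood of $G$ over all $C'$. A candidate is at least as likely as the truth with probability at most the Bhattacharyya coefficient of the two laws. We apply a union bound over the candidates.

In the first case, note that $\Lambda^k>1$ forces $np\to\infty$. With probability $1-e^{-(n+m)}$, the matrices $(u_{C(i)}(j))$ and $(u'_{C'(i)}(j))$ differ in $O((n+m)/p)=o(nm)$ entries. Let $\pi(k)$ be the most frequent value of $C'$ on community $k$. Then $u'_{\pi(k)}$ is within distance $o(m)$ of $u_k$, so $\pi$ is a permutation. Each node with $C'(i)\ne\pi(C(i))$ accounts for $\Omega(m)$ differences. There are thus $o(n)$ such nodes.

In the second case, with probability $1-e^{-n}$,

$$\sum_{i<i'}\Big(\sqrt{Q_{C(i)C(i')}}-\sqrt{Q_{C'(i)C'(i')}}\Big)^2=O(n).\tag{10}$$

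Take any subsequence on which $nQ/\log n\to\bar Q$ and the fraction of nodes with $(C,C')=(k,k')$ tends to $x_{kk'}$. The features contribute $o(1)$ to $\Lambda^{k,l}$, so $\bar Q$ has distinct rows. By (10), $\bar Q_{kr}=\bar Q_{k'r'}$ whenever $x_{kk'}x_{rr'}>0$. If $x_{kk'}$ and $x_{lk'}$ are both positive, rows $k$ and $l$ therefore agree, and $k=l$. Hence $x$ is supported on a permutation, and there are again $o(n)$ errors.

Run this estimator on the full data, on the data without column $j$ for each $j$, and on the data without node $i$ for each $i$. In the second case there are only $n+1$ distinct runs. The failure bounds show that w.h.p. all runs have $o(n)$ errors. Rename their labels to agree best with the full run.

Estimate $u_k(j)$ by maximum likelihood from the nodes labeled $k$ in the run without column $j$. Given that run, the Chernoff bound for preferring $a'$ to the true symbol $a$ is

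$$\exp\big(-c_kp\,\Delta(W(\cdot|a),W(\cdot|a'))+o(np)\big)=o(1/m).$$

So all features are correct w.h.p.

Finally, let $\tilde C$ be the run without node $i$. Assign $i$ to the community $l$ that maximizes

$$\sum_{i'\ne i}\big(G_{ii'}\log Q_{l\tilde C(i')}-Q_{l\tilde C(i')}\big)+\sum_{j:N(i,j)\ne*}\log W(N(i,j)\,|\,\hat u_l(j)).$$

It suffices to analyze this rule with $u$ in place of $\hat u$. Apply the Chernoff bound at the maximizing $t$, together with $1+z\le e^z$. Each correctly labeled $i'$ and each column contributes the negative of its share of (3) to the exponent. Each wrongly labeled $i'$ contributes $O(\log n/n)$. A node of community $k$ thus prefers $l$ with probability at most $\exp(-\Delta(\mathbf h_k,\mathbf h_l)+o(\log n))=o(1/n)$.

**Converse.** Pass to a subsequence on which one fixed term is at most $1-3\delta$, with $\delta>0$.

Suppose this term is $\Lambda^k$. In $\lceil m^{1-\delta}\rceil$ columns, redraw $u_k(j)$ uniformly from the minimizing pair $\{a,a'\}$. These columns give independent tests. By Poisson simulation and Lemma 1, each has error at least $m^{-1+2\delta}$. All are decided correctly with probability $o(1)$.

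Suppose the term is $\Lambda^{k,l}$. Choose a set $J$ of $\lceil n^{1-\delta}\rceil$ nodes in community $k$, and redraw their labels uniformly from $\{k,l\}$. Generate the edges inside $J$ in two stages. First mark each pair with probability $\max Q$. Then retain each marked pair with the appropriate label-dependent probability. Reveal the marks and the labels of their endpoints. W.h.p. only $o(|J|)$ labels are revealed.

The other labels give independent tests, each based on one row of $N$ and the edges from that node to $[n]\setminus J$. Each test can be simulated from a Poisson test with divergence $(1+o(1))\Delta(\mathbf h_k,\mathbf h_l)+o(\log n)$. By Lemma 1, its error is at least $n^{-1+2\delta}$. Again all are decided correctly with probability $o(1)$.

In both cases only a vanishing fraction of the target was changed, so distinct outcomes are not renamings of one another. ∎

**Remark 2** (comparison with [1])**.** In the symmetric binary model, the first term of (2) is obtained from $\Lambda^{k,l}$ by fixing $t=1/2$. The derivative of the sum in (3) at that point is

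$$(c_l-c_k)\big(\alpha-\beta-\sqrt{\alpha\beta}\log(\alpha/\beta)\big).$$

Theorem 2 thus agrees with (2) for equal sizes. For unequal sizes, the converse in [1] fails as stated.

For example, take $m=n$, sizes $0.1n$ and $0.9n$, and

$$\alpha=2.4\tfrac{\log n}n,\quad\beta=0.024\tfrac{\log n}n,\quad I_r=20\tfrac{\log n}n,\quad d_{12}=0.001m.$$

The left side of (2) is $0.992$. However, $t=2/3$ gives $\Lambda^{1,2}>1.05$, and $\min_k\Lambda^k=2$. A small open neighborhood of this target is therefore solvable. For graphs without features, this effect is known from [7], [8].

### A. Intuitive explanation

If the label of node $i$ is known, each of its observations concerns one coordinate of a pattern. If the label is uncertain, the observation passes through the mixture channel $\sum_k\xi_{i,k}W(\cdot|v_k)$. Theorem 1 says that these one-node mixtures determine the threshold, whatever the graph law.

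When the labels are known, the hardest pair of patterns differs in one coordinate, and (4) reduces to $\min_k\Lambda^k$. When they are very uncertain, the hardest pair can be $(+,-)$ and $(-,+)$. One then sees that the communities disagree on an item but cannot tell which of them likes it.

### B. Practical aspects

Take $n=m^2$ and two communities in a graph of bounded degree. By Theorem 2, exact joint recovery needs order $m^2\log m$ samples. By Theorem 4 below, exact features need order $m\log m$ samples above the Kesten–Stigum line and $m^{3/2}\sqrt{\log m}$ below it. Tolerating wrong labels can thus save a polynomial factor.

## IV. Algorithm and Performance Proof

### A. Comparison with previous work

The algorithm of [1] starts from an almost exact partition, which may be unobtainable here. We instead guess the features and compute a posterior for every guess. This produces $e^{O(m)}$ candidate tests. Held-out columns can validate all of them at once, because each column carries $\Omega(\log m)$ information about its pattern. The remaining difficulty is to decide which class of columns has which pattern. We resolve it through the subset-sum structure of $V$.

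### B. Algorithm description

The sampling probability is $(1+\epsilon)p$. Put $L=\lceil8/\epsilon\rceil$, $A=(\log m)^{1/4}$ and $\delta=(\log A)^{-1/2}$. For a function $r$ and a column $j$, let

$$Y_j(r)=\frac1{1+\epsilon}\sum_{i:N(i,j)\ne*}r(i,N(i,j)).$$

Given $C$, this has mean $\langle f_{u(j)},r\rangle$ and variance at most $\|r\|_*^2$.

**Algorithm 1.** Assign the columns independently and uniformly to $L$ folds. In round $b\in[L]$, fold $b$ is the *test fold* and fold $b+1$ (modulo $L$) is the *validation fold*. The others are *training folds*. Each round has three steps.

1. **List tests.** Draw $\tau$. For every guess of $(\mu,u)$ in $\mathcal L\times V^m$, subsample the training folds as in Lemma 3 below to imitate $Z(\tau)$, and compute the vectors $\bar f_v$. Discard guesses for which this is undefined. For each $v\ne v'$, list the test $(\ell,t)$, where $\ell=\log(\bar f_{v'}/\bar f_v)$ and $t$ attains $\Delta(\bar f_v,\bar f_{v'})$. Attach to it
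$$r^+=1-e^{t\ell},\qquad r^-=1-e^{-(1-t)\ell}.$$
Let $\mathcal R$ contain all these $r^\pm$. Also include all functions $x(i)\mathbf 1\{y=y_1\}$, where $x$ is the positive or negative part of some $r^+(\cdot,y_0)$ and $y_0,y_1\in\mathcal Y$.

2. **Fit the validation fold.** Find an assignment $C'$ and validation patterns $u'(j)$ such that, for every $r\in\mathcal R$, all but $\delta m$ validation columns satisfy
$$|Y_j(r)-\langle f^{C'}_{u'(j)},r\rangle|\le A\|r\|_*.\tag{11}$$

3. **Decode the test fold.** Let $M_v(r)$ be a median of $Y_j(r)$ over the validation columns with $u'(j)=v$. For each pair $\{v,v'\}$, fix an order and choose any listed test with
$$\min\{M_v(r^+)-A\|r^+\|_*,\ M_{v'}(r^-)-A\|r^-\|_*\}\ge(1-\epsilon/4)\log m.\tag{12}$$
In a test column $j$, pattern $v$ beats $v'$ if $Y_j(\ell)<0$, and loses otherwise. Output the pattern that beats all others.

Finally, for $b=1,\dots,L-1$ in turn, rename the communities in round $b+1$ so that its test output agrees best with the validation patterns of round $b$. If any required choice does not exist, declare failure.

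### C. Performance proof

**Theorem 3.** *Under the hypotheses of Theorem 1(a), Algorithm 1 recovers $u$ up to renaming w.h.p.*

We use the following coupling.

**Lemma 3.** *Let $M=\Omega(m)$, $q\to0$ and $\nu\le(1-\epsilon/4)Mq$. There is a coupling in which $\mathrm{Poi}(\nu)\le\mathrm{Bin}(M,q)$ with probability $1-e^{-\omega(m)}$.*

*Proof:* Throw $\mathrm{Poi}(-M\log(1-q))$ balls into $M$ bins. The number of occupied bins is $\mathrm{Bin}(M,q)$. While fewer than $\epsilon M/4$ bins are occupied, each ball finds an empty bin with probability at least $1-\epsilon/4$. We can therefore mark the balls independently with probability $1-\epsilon/4$ so that, during this period, every marked ball finds an empty bin. The number of marked balls is Poisson with mean at least $\nu$. The period ends with probability at most $2^Mq^{\epsilon M/4}=e^{-\omega(m)}$. ∎

*Proof of Theorem 3:* W.h.p. each fold has $(1+o(1))m_v/L$ columns of each pattern $v$. Condition on such folds and fix a round. Below, $c$ denotes positive constants.

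**A good list (step 1).** Consider the correct guess. Node $i$ has a binomial number of training observations with pattern $v$, with mean at least $(1+\epsilon/2-o(1))m_vp$. Given this number, draw a $\mathrm{Poi}(\tau m_vp)$ variable from the coupling of Lemma 3. Keep that many observations, chosen at random. Since $\log n=O(m)$, w.h.p. this is possible for all $i$ and $v$. Jointly with $(C,G)$, the retained counts are within $o(1)$ of $Z(\tau)$ in total variation.

For the resulting test of $v$ against $v'$, put $\Delta=\Delta(\bar f_v,\bar f_{v'})$. W.h.p. $\Delta\ge\log m$. Since $\sum_y\bar f_v(i,y)=p$ for every $v$ and $i$, we have

$$\langle\bar f_v,r^+\rangle=\langle\bar f_{v'},r^-\rangle=\Delta.$$

Jensen's inequality gives $\langle\bar f_{v'},r^+\rangle\le0$, and Lemma 1 gives $\|r^\pm\|_*=O(\sqrt\Delta)$. By (7), w.h.p.

$$\langle f_v,r^+\rangle\ge(1-o(1))\Delta,\qquad\langle f_{v'},r^-\rangle\ge(1-o(1))\Delta,\tag{13}$$

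$$\langle f_v-f_{v'},r^+\rangle\ge c\sqrt{\log m}\,\|r^+\|_*>0.\tag{14}$$

Condition on $C$ and on such a list. The validation and test columns remain independent, with their original laws.

**Almost exact patterns (step 2).** Fix $r\in\mathcal R$. By Chebyshev's inequality, the truth violates (11) in a given column with probability at most $A^{-2}$. It does so in more than $\delta m$ columns with probability at most $2^mA^{-2\delta m}=e^{-\omega(m)}$. As $|\mathcal R|=e^{O(m)}$, the truth is feasible w.h.p. Assume this from now on.

**Claim 3.** *After a renaming of communities, every feasible $u'$ equals $u$ on all but $o(m)$ validation columns.*

Say that $v$ is *matched* to $w$ if more than $2\delta m$ validation columns have $u(j)=v$ and $u'(j)=w$. For each $r$, one of those columns satisfies (11) for both the truth and $(C',u')$. Hence

$$|\langle f_v-f_w^{C'},r\rangle|\le2A\|r\|_*\quad\text{for all }r\in\mathcal R.\tag{15}$$

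By richness, every $v$ is matched to some $w$. By (14) and (15), two different $v$ cannot be matched to the same $w$. The matching is therefore a bijection $\pi$ of $V$, and $u'(j)=\pi(u(j))$ in all but $o(m)$ validation columns. It remains to show that $\pi$ is a permutation of coordinates.

We first project to one dimension. For each pair $e=\{v,v'\}$, split the function $r^+$ in (14) by output symbol and by sign. After normalization, this gives $x^e\ge0$ and a symbol $y_e$ such that

$$p\sum_ix^e(i)^2=1,\qquad|\langle f_v-f_{v'},x^e\mathbf 1\{y=y_e\}\rangle|\ge c\sqrt{\log m}.$$

For coefficients $\alpha_e,\beta_y\in[0,1]$, put

$$r(i,y)=\beta_y\sum_e\alpha_ex^e(i),\qquad z(a)=\sum_y\beta_yW(y|a).$$

Then

$$S_v:=\langle f_v,r\rangle=\sum_kg_kz(v_k),\qquad g_k=p\sum_{i:C(i)=k}\sum_e\alpha_ex^e(i)\ge0.$$

Define $S'_v$ and $g'_k$ in the same way from $C'$. By (15) and linearity,

$$|S_v-S'_{\pi(v)}|=O(A).\tag{16}$$

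Each $S_v-S_{v'}$ is a bilinear form in $(\alpha,\beta)$ with a coefficient of size at least $c\sqrt{\log m}$. Each $z(a)-z(a')$ is a fixed nonzero linear form. Divide every form by its largest absolute coefficient and take their product. This is a nonzero polynomial. By compactness of the set of normalized coefficients, its maximum modulus on the unit cube is bounded below. Each factor is bounded above. We can therefore choose $(\alpha,\beta)$ so that

$$|S_v-S_{v'}|\ge c\sqrt{\log m}\quad(v\ne v'),\qquad|z(a)-z(a')|\ge c\quad(a\ne a').\tag{17}$$

Replace $z$ by $z-\min z$. This subtracts $\min S$ from each $S_v$ and $\min S'$ from each $S'_v$, so (16) and (17) persist. Let $z_1\ge c$ be the smallest positive value of $z$. Rename the communities of both assignments so that $g$ and $g'$ are nondecreasing.

We show by induction on $l$ that $|g_l-g_l'|=O(A)$. Let $V_l$ be the set of patterns with $z(v_k)=0$ for all $k\ge l$. Measure the distance between two multisets of equal size by the $L^1$ distance of their cumulative counting functions.

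By (16), $\{S_v\}_{v\in V}$ and $\{S'_v\}_{v\in V}$ are at distance $O(A)$. By the induction hypothesis, so are their submultisets indexed by $V_l$. Subtracting counting functions, the same holds for the submultisets indexed by $V\setminus V_l$. The minima of these last two multisets are $g_lz_1$ and $g'_lz_1$, and minima differ by at most the distance. This completes the induction.

It follows that $|S'_w-S_w|=O(A)$ for all $w$. By (16), $|S_v-S_{\pi(v)}|=O(A)=o(\sqrt{\log m})$. Now (17) forces $\pi(v)=v$, which proves the claim.

**Exact patterns (step 3).** There are $\Omega(m)$ validation columns with $u'(j)=v$. For each $r$, all but $o(m)$ of them have true pattern $v$ and satisfy (11) for the truth. Therefore

$$|M_v(r)-\langle f_v,r\rangle|\le A\|r\|_*\quad\text{for all }r\in\mathcal R.$$

By (13) and $A\sqrt\Delta=o(\Delta)$, the test from the correct guess satisfies (12). Conversely, any test satisfying (12) has $\langle f_v,r^+\rangle\ge(1-\epsilon/4)\log m$. In a test column with pattern $v$, the Chernoff bound gives

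$$\Pr(Y_j(\ell)\ge0)\le\prod_i\Big(1-(1+\epsilon)\sum_yf_v(i,y)r^+(i,y)\Big)\le e^{-(1+\epsilon)\langle f_v,r^+\rangle}\le m^{-1-\epsilon/2}.$$

The same argument with $r^-$ applies to pattern $v'$. A union bound shows that the whole test fold is correct w.h.p.

In each round, the test output and the validation patterns share one renaming. By richness, any other renaming disagrees on $\Omega(m)$ columns of a fold. The final alignment is therefore correct. ∎

## V. Explicit Thresholds at Bounded Degree

Consider the binary model with $K=2$ and independent uniform labels, written as spins $\sigma_i=\pm1$. Edges appear with probability $a/n$ within communities and $b/n$ across them, for constants $a\ge b>0$. Put

$$D=\frac{a+b}2,\qquad\eta=\frac{a-b}{a+b},\qquad\kappa=D\eta^2,\qquad\rho=1-2\theta.$$

The Kesten–Stigum line is $\kappa=1$. A *copy* of a spin is an independent observation of it that is flipped with probability $\theta$.

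Take a Galton–Watson tree with $\mathrm{Poi}(D)$ offspring. Give the root a uniform spin, and let each child agree with its parent with probability $(1+\eta)/2$. Each vertex carries $\mathrm{Poi}(\lambda)$ copies of its spin. Let $\zeta_\lambda$ be the limit, as $R\to\infty$, of the posterior mean of the root spin given the tree, the copies and the spins at depth at least $R$. It exists by backward martingale convergence. Let $\zeta_\infty$ be the root spin. Define

$$H(\lambda)=\min_{U,U'}\max_{t\in[0,1]}\mathbb E\Big[1-\frac12\sum_{y=\pm1}(1+y\rho U)^{1-t}(1+y\rho U')^t\Big],\tag{18}$$

where $U,U'$ are distinct members of the list $1,-1,\zeta_\lambda,-\zeta_\lambda$.

**Theorem 4.** *Assume $\log n=O(m)$ and $\log m=o(n)$. Let $\Phi$ consist of the rich targets with $d_{12}\sim d$, and suppose that $d\log m/n\to x\in[0,\infty]$. Define $p^*$ as follows.*

*(i) If $x>0$ or $\kappa>1$, let $\lambda\in[0,\infty]$ be the unique solution of $\lambda H(\lambda)=x$, and put*

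$$p^*=\frac{\log m}{nH(\lambda)}.$$

*(ii) If $x=0$ and $\kappa<1$, put*

$$p^*=\sqrt{\frac{\log m}{nd\,\Sigma}},\qquad\Sigma=\sum_{r\ge0}D^r\Big(1-\sqrt{1-\rho^4\eta^{2r}}\Big).$$

*For every $\epsilon\in(0,1)$, the features can be recovered exactly w.h.p. at sampling probability $(1+\epsilon)p^*$. At $(1-\epsilon)p^*$, every estimator has success probability $o(1)$ for some target in $\Phi$.*

**Remark 3.** Since $H(\infty)=\frac12(\sqrt{1-\theta}-\sqrt\theta)^2$, the case $x=\infty$ gives the second term of (2). In case (ii) the graph alone does not permit weak recovery [18]. It nevertheless lowers $p^*$, by a factor that diverges as $\kappa\uparrow1$, because $\Sigma\ge\rho^4/(2(1-\kappa))$.

We use three published facts.

- **(F1)** For fixed $R$, the radius-$R$ neighborhoods of two fixed nodes, with their spins, converge in total variation to independent samples of the tree [18]. Their sizes have bounded moments, by domination with a branching process.
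- **(F2)** Observe the copies above depth $R$, and observe the spins at depth $R$ through any fixed nontrivial symmetric channel. The posterior mean of the root converges in law to $\zeta_\lambda$ as $R\to\infty$ [20, Theorem 1].
- **(F3)** If $\kappa>1$, then $\mathbb E\zeta_0^2>0$ [21]. Moreover, an estimator based on the graph achieves $|n^{-1}\sum_i\hat\sigma_i\sigma_i|\ge c_0$ w.h.p., for a constant $c_0>0$ [23], [24].

In Definition 5, only the patterns $(+,-)$ and $(-,+)$ are informative. Together they give each node $\mathrm{Poi}(\lambda_n)$ copies of its spin, where $\lambda_n=\tau dp$. From now on, $\xi_i$ denotes the posterior mean of $\sigma_i$. The next two lemmas hold for arbitrary deterministic sequences $\lambda_n$, so they also apply with the random factor $\tau=1+o(1)$.

For any function $X_i$ of the observations,

$$\mathbb E(\xi_i-X_i)^2=\mathbb E\xi_i^2-2\mathbb E\sigma_iX_i+\mathbb EX_i^2.\tag{19}$$

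Put $q(\lambda)=\mathbb E\zeta_\lambda^2$. It is an infimum of continuous finite-depth quantities. For $\lambda>0$ it is also a supremum of such quantities, by (F2) with copies as the leaf channel. Being nondecreasing, it is thus continuous on $[0,\infty)$. Adding copies gives a coupling with $\mathbb E(\zeta_{\lambda'}-\zeta_\lambda)^2=q(\lambda')-q(\lambda)$ for $\lambda'>\lambda$. Hence $H$ is continuous.

By Jensen's inequality, $H$ is nondecreasing. It is positive if $\lambda>0$ or $\kappa>1$. The solution in (i) therefore exists and is unique.

**Lemma 4.** *Suppose $\lambda_n\to\lambda\in[0,\infty]$. If $\lambda=0$, suppose also that $\kappa>1$ and $n\lambda_n\to\infty$. Then the empirical law of $(\xi_i)$ converges in probability to the law of $\zeta_\lambda$.*

*Proof:* If $\lambda=\infty$, a majority vote shows that $\mathbb E(\xi_i-\sigma_i)^2\to0$.

Let $0<\lambda<\infty$. Let $B$ be the ball of radius $R-1$ around node 1, and reveal all spins outside $B$. The resulting posterior is w.h.p. the tree posterior multiplied by a factor from the non-edges. Up to normalization, this factor is

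$$\exp\Big(-D\eta\,\bar\sigma\sum_{i\in B}\sigma_i+o_P(1)\Big)=1+o_P(1),$$

where $\bar\sigma$ is the average revealed spin. By (F1), $\limsup\mathbb E\xi_1^2\le q(\lambda)$.

Let $X_i$ be the tree posterior mean computed from the copies within distance $R$ of $i$. Set it to zero if that neighborhood is not a tree. By (19), (F1) and (F2), $\limsup_n\mathbb E(\xi_i-X_i)^2$ tends to zero as $R\to\infty$. The empirical law of $(X_i)$ converges by (F1) and Chebyshev's inequality. This settles the case.

Now let $\lambda=0$. It suffices to prove

$$\liminf\mathbb E\xi_1^2\ge q(0).\tag{20}$$

Indeed, raising the copy rate to a fixed $\lambda'>0$ then changes $\xi_i$ by at most $q(\lambda')-q(0)+o(1)$ in mean square. We apply the preceding case and let $\lambda'\to0$.

To prove (20), explore $B$ without exposing the edges that leave its last layer. The graph and spins outside $B$ are within $o(1)$ in total variation of a standard SBM on those nodes. Apply (F3) there. The signed overlap is consistently estimated by

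$$\hat o=\frac1{n\lambda_n\rho}\sum_{i\notin B}\hat\sigma_i\cdot(\text{sum of the copies at }i),$$

whose conditional variance is $O(1/(n\lambda_n))$.

Draw independent signs $\tilde\sigma_i$ with means $c_0(\hat\sigma_i-\operatorname{avg}\hat\sigma)/(3\hat o)$. These means lie in $[-1,1]$ w.h.p. The empirical frequencies of $(\sigma_i,\tilde\sigma_i)$ converge to $(1+c_0\sigma\tilde\sigma/3)/4$.

Given the spins, the unexposed edges are independent of $\tilde\sigma$. On exposing them, we obtain in the limit the depth-$R$ tree with its leaves seen through a symmetric channel of correlation $c_0/3$. Use its posterior mean as $X_1$ in (19). Then (F2) gives (20). ∎

Below the Kesten–Stigum line the posterior tends to zero, so we need estimates with small relative error. Put $\varphi(z)=1-\sqrt{1-\rho^2z^2}$.

**Lemma 5.** *Suppose $\kappa<1$, $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. Then*

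$$\mathbb E\xi_1^2\le(1+o(1))\frac{\lambda_n\rho^2}{1-\kappa},\tag{21}$$

*and $(n\lambda_n)^{-1}\sum_i\varphi(\xi_i)\to\Sigma$ in probability.*

*Proof:* Let $F(w,w')=(w-w')^2/(2(w+w'))$. For independent centered variables $z_1,\dots,z_k\in(-1,1)$,

$$\mathbb EF\Big(\prod_e(1+z_e),\prod_e(1-z_e)\Big)\le\sum_e\mathbb Ez_e^2.\tag{22}$$

This is the subadditivity of [21], [22], and we recall its proof. The left side is the second moment of the posterior mean of a fair spin seen through channels with densities $1+\sigma z_e$. Merging channels reduces the statement to $k=2$. In that case the integrand is

$$1+z_1z_2-\frac{(1-z_1^2)(1-z_2^2)}{1+z_1z_2}.$$

Now use $1/(1+z_1z_2)\ge1-z_1z_2$ and $|\mathbb Ez_e^3|\le\mathbb Ez_e^2$.

*Removing one node.* Draw $\nu$ uniformly from $\{0,\dots,\lceil\sqrt n\rceil-1\}$. Reveal the spins of $\nu$ independent uniform nodes of $\{2,\dots,n\}$. Let $\mathcal D$ consist of this information and the graph and copies on $\{2,\dots,n\}$.

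Put $\xi_j'=\mathbb E[\sigma_j|\mathcal D]$ and $q'_n=\mathbb E\xi_2'^2$. Let $q_n$ be the second moment of the posterior mean of $\sigma_1$ given $\mathcal D$ and the edges and copies of node 1. Extra data can only increase such a moment. Exchanging nodes 1 and 2 and coupling the revealed nodes gives

$$\mathbb E\xi_1^2\le q_n,\qquad q'_n\le q_n+O(n^{-1/2}).\tag{23}$$

Use a reference law under which node 1 has $k\sim\mathrm{Poi}(D)$ independent uniform neighbors $j_1,\dots,j_k$, and its $l\sim\mathrm{Poi}(\lambda_n)$ copies $y_1,\dots,y_l$ are fair signs. Up to total variation $O(1/n)$, the true law given the spins has density

$$e^{-D\eta\sigma_1\bar\sigma}\prod_{e\le k}(1+\eta\sigma_1\sigma_{j_e})\prod_{e\le l}(1+\rho\sigma_1y_e),$$

where $\bar\sigma$ is the average of $\sigma_2,\dots,\sigma_n$. Dropping the exponential costs $O(n^{-1/2})$ in $L^1$.

The quantity $q_n$ is the supremum of $\mathbb E[2\sigma_1X-X^2]$ over observable $X$ with $|X|\le1$. Maximizing pointwise gives

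$$q_n=\mathbb EF(A_+B_+,A_-B_-)+O(n^{-1/2}).\tag{24}$$

Here the expectation uses the reference law, and

$$A_\pm=\mathbb E\Big[\prod_{e\le k}(1\pm\eta\sigma_{j_e})\,\Big|\,\mathcal D,j_1,\dots,j_k\Big],\qquad B_\pm=\prod_{e\le l}(1\pm\rho y_e).$$

*Factorization.* Revealing $\sigma_{j_1},\dots,\sigma_{j_{e-1}}$ amounts to increasing $\nu$ by $e-1$. The resulting mean squared change in the posterior mean of $\sigma_{j_e}$ is an increment of a nondecreasing function of $\nu$ with values in $[0,1]$. Its average over $\nu$ is at most $e/\sqrt n$. Removing one factor at a time, for each $k$ we obtain

$$\mathbb E\Big(A_\pm-\prod_{e\le k}(1\pm\eta\xi'_{j_e})\Big)^2\le2^{O(k)}n^{-1/2}.\tag{25}$$

The average $\bar\xi'$ of the $\xi_j'$ has second moment at most $1/(n-1)$. Hence (25) still holds if $\eta\xi'_j$ is replaced by

$$z_j=\eta\,\frac{\xi'_j-\bar\xi'}{1+|\bar\xi'|}.$$

Given $\mathcal D$, $k$ and $l$, the variables $z_{j_e}$ and $\rho y_e$ are independent and centered. Also $|z_j|\le\eta<1$ and $\mathbb Ez_{j_e}^2\le\eta^2q'_n$.

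On the relevant range, $\sqrt F$ is Lipschitz with constant $2^{O(k+l)}$. This constant has bounded moments because $k$ and $l$ are Poisson. Combining (22)–(25) by the triangle inequality in $L^2$ gives

$$\sqrt{q_n}\le\sqrt{\kappa q_n+\lambda_n\rho^2}+O(n^{-1/4}).$$

Since $n^{-1/4}=o(\sqrt{\lambda_n})$, this proves (21).

*A matching local statistic.* Fix $R$, and let $B_R(i)$ be the ball of radius $R$ around $i$. If it contains exactly one copy, with value $y$ and at distance $r$, put $X_i=\rho\eta^ry$. Otherwise put $X_i=0$.

Given $G$, the only copy lies at a specified node of the ball with probability $\lambda_ne^{-\lambda_n|B_R(i)|}$. By (F1), both $\mathbb E\sigma_iX_i$ and $\mathbb EX_i^2$ equal $(1+o(1))\lambda_n\rho^2\sum_{r\le R}\kappa^r$. Equations (19) and (21) give

$$\mathbb E(\xi_i-X_i)^2\le\lambda_n\big(O(\kappa^R)+o(1)\big).$$

On $[-1,1]$ we have $|\varphi(z)-\varphi(z')|=O(|z-z'|(|z|+|z'|))$. By Cauchy–Schwarz,

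$$\mathbb E|\varphi(\xi_i)-\varphi(X_i)|\le\lambda_n\big(O(\kappa^{R/2})+o(1)\big).\tag{26}$$

The variable $\varphi(X_i)$ depends only on $G$ and the locations of the copies in $B_R(i)$. Given $G$, the variance of $\sum_i\varphi(X_i)$ is thus at most

$$\lambda_n\sum_i|B_{2R}(i)|^2=O_P(n\lambda_n).$$

By (F1), its conditional mean divided by $n\lambda_n$ converges in probability to $\sum_{r\le R}D^r\varphi(\rho\eta^r)$. Since $n\lambda_n\to\infty$, the normalized sum has the same limit. Apply (26) and let $R\to\infty$. ∎

*Proof of Theorem 4:* Take $p=\gamma p^*$ for a constant $\gamma>0$.

In case (i), $np=O(\log m)$, so (5) holds. Also $\lambda_n\to\gamma\lambda$ and $n\lambda_n\asymp m\log m\to\infty$. The integrand in (18) is Lipschitz in $(U,U')$, uniformly in $t$. Lemma 4 therefore gives

$$\Lambda^F\to\gamma H(\gamma\lambda)/H(\lambda)\quad\text{in probability}.$$

In case (ii), $\lambda_n\to0$ and $n\lambda_n^2\asymp m\log m\to\infty$. Applying (21) at time 2 bounds the left side of (5) by $O(ndp^2)=O(\log m)$.

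For the patterns $(+,-)$ and $(-,+)$, the sum in (3) is concave and symmetric about $t=1/2$. By Lemma 5, their divergence is

$$p\sum_i\varphi(\xi_i)=(\gamma^2+o_P(1))\log m.$$

Since most $\xi_i$ are close to zero, every other pair has divergence $\Omega(np)=\omega(\log m)$ w.h.p. Hence $\Lambda^F\to\gamma^2$ in probability.

In both cases the limit exceeds 1 for $\gamma>1$ and is below 1 for $\gamma<1$. Theorem 1, with $\gamma$ close to 1, completes the proof. ∎

## VI. Conclusion

We determined the sampling probability at which unknown features cease to obstruct community recovery, for every community accuracy and for general graph laws. We obtained explicit thresholds for exact recovery in the general SBM and for two communities at bounded degree.

Three questions remain open. First, we have not evaluated the threshold when $\kappa=1$ and $n\gg m\log m$. Second, Theorem 1 assumes rich features and condition (5), and we do not know how far these can be relaxed. Third, Algorithm 1 takes exponential time, and it would be useful to attain the constants of Theorem 4 efficiently.

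## References

[1] J. Yoon, K. Lee, and C. Suh, "On the joint recovery of community structure and community features," in *Allerton*, 2018, pp. 686–694.

[2] K. Ahn, K. Lee, H. Cha, and C. Suh, "Binary rating estimation with graph side information," in *NeurIPS*, 2018.

[3] C. Jo and K. Lee, "Discrete-valued latent preference matrix estimation with graph side information," arXiv:2003.07040.

[4] J. Ahn, A. Elmahdy, S. Mohajer, and C. Suh, "On the fundamental limits of matrix completion: Leveraging hierarchical similarity graphs," arXiv:2109.05408.

[5] Q. Zhang, G. Suh, C. Suh, and V. Y. F. Tan, "MC2G: An efficient algorithm for matrix completion with social and item similarity graphs," arXiv:2006.04373.

[6] Z. Ma, Q. Zhang, and Z. Wang, "Matrix completion with hypergraphs: Sharp thresholds and efficient algorithms," arXiv:2401.08197.

[7] E. Abbe and C. Sandon, "Community detection in general stochastic block models: Fundamental limits and efficient algorithms for recovery," in *FOCS*, 2015.

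[8] B. Hajek, Y. Wu, and J. Xu, "Achieving exact cluster recovery threshold via semidefinite programming: Extensions," arXiv:1502.07738.

[9] M. Dreveton, F. S. Fernandes, and D. R. Figueiredo, "Exact recovery and Bregman hard clustering of node-attributed stochastic block model," arXiv:2310.19854.

[10] A. R. Asadi, A. Davoodi, R. Javadi, and F. Parvaresh, "Exact recovery in the data block model," arXiv:2602.05852.

[11] C. Gao, Z. Ma, A. Y. Zhang, and H. H. Zhou, "Achieving optimal misclassification proportion in stochastic block models," *J. Mach. Learn. Res.*, 2017.

[12] M. Ndaoud, S. Sigalla, and A. B. Tsybakov, "Improved clustering algorithms for the bipartite stochastic block model," arXiv:1911.07987.

[13] G. Braun, "Strong consistency guarantees for clustering high-dimensional bipartite graphs with the spectral method," arXiv:2304.06903.

[14] G. M. Kamath, E. Şaşoğlu, and D. Tse, "Optimal haplotype assembly from high-throughput mate-pair reads," in *ISIT*, 2015.

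[15] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[16] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, 2018.

[17] G. Lugosi and S. Mendelson, "Sub-Gaussian estimators of the mean of a random vector," *Ann. Statist.*, 2019.

[18] E. Mossel, J. Neeman, and A. Sly, "Reconstruction and estimation in the planted partition model," *Probab. Theory Related Fields*, 2015.

[19] E. Mossel, J. Neeman, and A. Sly, "Belief propagation, robust reconstruction and optimal recovery of block models," *Ann. Appl. Probab.*, 2016.

[20] Q. Yu and Y. Polyanskiy, "Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations," *IEEE Trans. Inf. Theory*, 2024; arXiv:2211.15242.

[21] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, 2000.

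[22] E. Abbe and E. Boix-Adserà, "Subadditivity beyond trees and the chi-squared mutual information," in *ISIT*, 2019.

[23] L. Massoulié, "Community detection thresholds and the weak Ramanujan property," in *STOC*, 2014.

[24] E. Mossel, J. Neeman, and A. Sly, "A proof of the block model threshold conjecture," *Combinatorica*, 2018.
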